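# THE DELAY OF QUADRATIC CONVERGENCE IN OPTIMIZING EIGENVALUES OF SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(x)$ be an $n\times n$ real symmetric matrix depending on $m$ real variables. Consider minimizing its largest eigenvalue by any deterministic method that evaluates $A$ and its first two derivatives. Overton and Womersley proved local quadratic convergence of a Newton method for this problem, with constants that depend on $A$. We ask how many evaluations must be lost, compared with doubling the number of correct digits at every step, when $A$ is strongly matrix convex and obeys fixed smoothness bounds. With one variable the loss is $O(\log n)$. With two variables it has exact order $n$: for every method there is a problem, satisfying all the hypotheses of the Overton–Womersley theorem, on which the first $n-2$ steps do no better than an iteration of order $3/2$. For $m\ge2$ and $n\ge3$ the loss lies between constant multiples of $n\min\{\sqrt m,n\}$ and $n\min\{m,n\}$. For $m\ge n(n-1)/2$ it equals $\frac12\log_2(4/3)\,n^2+O(n)$. The upper bounds count evaluations only, not arithmetic.

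**Key words.** nonsmooth optimization, multiple eigenvalues, order of convergence, oracle complexity

**AMS subject classifications.** 15A18, 65K10, 90C25, 90C60

## 1. Introduction

Let $A$ map $\mathbb R^m$ to the real symmetric matrices of order $n$, and suppose that its second derivative is Lipschitz continuous. Write $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$ for the eigenvalues of $A(x)$, and let $x^*$ solve

$$\min_{x\in\mathbb R^m}\phi(x),\qquad \phi(x)=\lambda_1(x).\tag{1.1}$$

Overton and Womersley [11, Theorems 3 and 7] proved that the Newton method of [10] satisfies

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2\quad\text{whenever}\quad\|x_k-x^*\|\le\epsilon,\tag{1.2}$$

even if $\lambda_1(x^*)$ is multiple. They assume that the multiplicity is known, that a certain Jacobian has full rank, and that a reduced Hessian is positive definite. Related analyses appear in [9,13], and a recent result under weaker regularity conditions is in [3].

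The constants in (1.2) depend on the smallest singular value of the Jacobian and on the gap below $\lambda_1(x^*)$. Neither quantity is controlled by the smoothness and convexity of $A$. For $n=1$, on the other hand, smoothness and strong convexity are enough: an initial error $r$ becomes essentially $r^{2^k}$ after $k$ steps. This paper asks how close any method can come to that behavior when $n>1$. If the best uniform guarantee is $r^{2^{k-\ell}}$, we call $\ell$ the *delay* and denote it by $D(m,n)$. Section 2 gives the exact definition, for deterministic methods and strongly matrix convex $A$ with fixed bounds.

The obstruction can be seen in the matrix

$$\begin{bmatrix}\xi&s(y-b)\\ s(y-b)&-s^2\end{bmatrix}.\tag{1.3}$$

It is negative semidefinite exactly when $\xi\le-(y-b)^2$, however small $s>0$ may be. The reason is that the second derivative of an eigenvalue contains the square of a coupling divided by a gap, and both are of size $s^2$ here. Yet a change of $s^2$ in the off-diagonal entry moves the parabola by $s$. An evaluation at distance $\rho$ determines the entries only to within about $\rho^3$. So if $s\approx\rho^{3/2}$, it locates the parabola only to within about $\rho^{3/2}$.

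The exponent $3/2$ is familiar. It is what the square root stability of minimizers under quadratic growth [4] gives for methods that minimize a full second-order model, such as that of Anitescu [1]; see [5] for such models in convex composite optimization. Our concern is how many times this loss can be forced on one problem. We show that two variables suffice to force it for all but two rows of the matrix.

Put $\gamma=\log_2(4/3)$, the delay caused by one step of order $3/2$. For $m\ge2$ and $n\ge3$, let $p$ be the largest integer with $(p+1)(p+2)/2\le\max\{m,3\}$. We prove

$$\gamma\sum_{i=1}^{n-2}\min\{i,p\}\ \le\ D(m,n)\ \le\ \gamma\sum_{i=1}^{n}\min\{i,m\}+7n,\tag{1.4}$$

whereas

$$D(1,n)\le4\log_2n.\tag{1.5}$$

Thus the delay has exact order $n$ for each fixed $m\ge2$, and it is $\gamma n^2/2+O(n)$ for $m\ge n(n-1)/2$. The lower bound holds even on problems that satisfy every hypothesis of [11, Theorem 7]. It is pointed out in [11] that, from two variables onward, $\lambda_1$ need not be a maximum of $n$ smooth functions. By (1.4) and (1.5), the delay increases exponentially at the same threshold.

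## 2. Notation

We use the Euclidean norm for vectors, the spectral norm for matrices, and the induced norms for derivatives. The first two derivatives of $A$ act as $A_x(x)h$ and $A_{xx}(x)[h,u]$. We write $U\bullet B=\operatorname{tr}UB$, and $U\bullet A_x$ is the vector with components $U\bullet\partial A/\partial x_i$.

The class $\mathcal C=\mathcal C(m,n,r)$ consists of the twice continuously differentiable $A$ such that, for all $x,x',h$,

$$\|h\|^2I\preceq A_{xx}(x)[h,h]\preceq3\|h\|^2I,\qquad\|A_{xx}(x)-A_{xx}(x')\|\le\|x-x'\|,\tag{2.1}$$

and

$$\|x^*\|\le r,\qquad\|A(x^*)\|\le3,\qquad\|A_x(x^*)\|\le3.\tag{2.2}$$

By (2.1), $\phi(x)-\frac12\|x\|^2$ is convex. Hence $x^*$ exists and is unique, and

$$\phi(x)\ge\phi(x^*)+\tfrac12\|x-x^*\|^2.\tag{2.3}$$

Put $Z=\phi(x^*)I-A(x^*)$. The standard optimality condition [11, (3.4)], which is also sufficient here by convexity, is the existence of $U$ with

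$$U\succeq0,\qquad\operatorname{tr}U=1,\qquad ZU=0,\qquad U\bullet A_x(x^*)=0.\tag{2.4}$$

In particular, for every $h$ there is a unit vector $v$ with

$$Zv=0,\qquad v^T(A_x(x^*)h)v\le0.\tag{2.5}$$

Let the $t$ columns of $Q_1$ be an orthonormal basis of $\ker Z$. Call $A$ *regular* if the nonzero eigenvalues of $Z$ are simple and the map $(\omega,h)\mapsto\omega I-Q_1^T(A_x(x^*)h)Q_1$ is onto the symmetric matrices of order $t$. A regular member of $\mathcal C$ satisfies all the hypotheses of [11, Theorem 7]. Indeed, surjectivity is the rank condition there. The Hessian of that theorem is $U\bullet A_{xx}(x^*)$ plus a positive semidefinite term, so the reduced Hessian is positive definite by (2.1).

A *method* is a deterministic rule that, knowing $m,n,r$, chooses $x_0$ and then chooses each $x_{k+1}$ from the values of $A,A_x,A_{xx}$ at $x_0,\dots,x_k$. Its memory and arithmetic are unrestricted. The *delay* $D(m,n)$ is the infimum of the $\ell\ge0$ such that, for every sufficiently small $r$, some method achieves

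$$\|x_k-x^*\|\le r^{2^{k-\ell}}\qquad\text{for all }k\ge0\text{ and all }A\in\mathcal C(m,n,r).\tag{2.6}$$

Suppose that $c,\theta>0$ are fixed and that, for every small $r$ and every method, some $A$ and $k$ give $\|x_k-x^*\|\ge(cr)^{\theta2^k}$. Comparing with (2.6) and letting $r\to0$ shows that

$$D(m,n)\ge\log_2(1/\theta).\tag{2.7}$$

## 3. The Nested Model Formulation

We build $A$ while the method runs, following the resisting oracle idea of Nemirovsky and Yudin [8].

A *position* is a triple $(F,z,\rho)$ in which $F(x)-\|x\|^2I$ is an affine symmetric matrix function, $z$ minimizes the largest eigenvalue of $F$, and $\rho>0$. A *move* from it is a pair of positions $(F^\pm,z^\pm,\rho')$ with

$$\|(F^\pm-F)(z)\|\le\kappa\rho^3,\qquad\|(F^\pm-F)_x\|\le\kappa\rho^2,\tag{3.1}$$

$$\|z^\pm-z\|\le\rho/4,\qquad\|z^+-z^-\|\ge2\rho'.\tag{3.2}$$

Here $\kappa$ is the constant in the theorem below. Note that (3.2) implies $\rho'\le\rho/4$. A *strategy* is a finite binary tree of positions in which the children of every interior node form a move.

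**THEOREM 1.** *There is an absolute constant $\kappa\in(0,1/5]$ with the following property. Let $r\le1/10$, let a method be given, and choose $z_0$ with $\|z_0\|=r/2\le\|z_0-x_0\|$. Consider a strategy with root $(F_0,z_0,r/2)$, where $\|F_0(z_0)\|\le1$ and $\|(F_0)_x(z_0)\|\le2$. Then there are a path $(F_k,z_k,\rho_k)$, $0\le k\le K$, from the root to a leaf and a function $A\in\mathcal C$ on which the method gives*

$$\|x_k-x^*\|\ge\rho_k/2,\qquad0\le k\le K.\tag{3.3}$$

*If the largest eigenvalue of $F_K(z_K)$ has multiplicity $t$ with $t(t+1)/2\le m+1$, then $A$ can be taken to be regular.*

*Proof.* Fix a smooth function $\chi(u)=\chi_0(\|u\|^2)$ that equals one for $\|u\|\le1/2$ and has compact support in the open unit ball. Its first three derivatives are bounded by an absolute constant $C\ge1$. Take $\kappa=1/(5C)$.

Let $B_k$ be the open ball with center $z_k$ and radius $\rho_k$. Along any path define

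$$A_0=F_0,\qquad A_{k+1}=A_k+\chi\Big(\frac{x-z_k}{\rho_k}\Big)(F_{k+1}-F_k).\tag{3.4}$$

By (3.2), $B_{k+1}$ lies within distance $\rho_k/2$ of $z_k$. Consequently $A_k=F_k$ on $B_k$, and all later functions agree with $A_k$, together with their derivatives, outside $B_k$.

We choose the path so that $x_0,\dots,x_k\notin B_k$. This holds for $k=0$. If it holds for $k$, the data at these points are those of $A_k$, whatever happens later, so they determine $x_{k+1}$. The two children have disjoint balls, and we take one whose ball omits $x_{k+1}$.

Let $A=A_K$. On $B_k$ we have $\|F_{k+1}-F_k\|\le2\kappa\rho_k^3$. By the product rule, the term added in (3.4) has second derivative at most $4C\kappa\rho_k\le1$ and third derivative at most $5C\kappa=1$. Since $F_{k+1}-F_k$ is affine, these derivatives vanish outside the annulus $\rho_k/2<\|x-z_k\|<\rho_k$. The annuli are disjoint, so (2.1) holds.

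The point $z_K$ is a local minimizer of the convex function $\phi$, so $x^*=z_K$. Summing (3.1) gives (2.2), with strict inequalities. Since $\|x^*-z_k\|\le\rho_k/2$ and $x_k\notin B_k$, we obtain (3.3).

For the last assertion, add one more term $\chi((x-z_K)/\rho_K)\Delta(x)$, with $\Delta$ affine and small. The data at $x_0,\dots,x_K$ do not change. Choose $\Delta(z_K)$ to vanish on $\ker Z$ and to separate the remaining eigenvalues. By (2.4), the map $h\mapsto Q_1^T(A_x(x^*)h)Q_1$ takes values in the hyperplane orthogonal to $Q_1^TUQ_1$. That hyperplane has dimension at most $m$, so an arbitrarily small $\Delta_x$ with $U\bullet\Delta_x=0$ makes the map onto it. Condition (2.4) persists. The hyperplane does not contain $I$, so the new function is regular. □

All our positions have the form

$$F(x)=a(x)I+\begin{bmatrix}M(x)&0\\0&0\end{bmatrix},\tag{3.5}$$

where $a(x)-\|x\|^2$ is affine and $M$ is affine of order $n-1$. A *certificate* at $z$ is a matrix $V$ for which

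$$M(z)\preceq0,\quad V\succeq0,\quad\operatorname{tr}V<1,\quad M(z)V=0,\quad a_x(z)+V\bullet M_x=0.\tag{3.6}$$

Then $U=\operatorname{Diag}(V,1-\operatorname{tr}V)$ satisfies (2.4) for $F$, so $z$ is the minimizer.

Section 4 gives an explicit strategy with two variables. Section 5 uses more variables to obtain several slow steps from each row. Section 6 proves the upper bounds.

## 4. A Special Case

In this section only two of the variables enter $M$. Call the first two components of $x-z_0$ by the names $\xi$ and $y$. Any other components are zero at every minimizer below and are suppressed. Take $a(x)=\|x-z_0\|^2-\xi/4$, and join copies of (1.3) at their leading entry:

$$M(x)=\begin{bmatrix}\xi&s_1(y-b_1)&\cdots&s_j(y-b_j)\\ s_1(y-b_1)&-s_1^2&&\\ \vdots&&\ddots&\\ s_j(y-b_j)&&&-s_j^2\end{bmatrix}.\tag{4.1}$$

Here $j\le n-2$, and the matrix is padded with zeros to order $n-1$.

Put $g(y)=\sum_{i\le j}(y-b_i)^2$. At the point $z$ with coordinates $(-g(y),y)$, a Schur complement shows that $M(z)\preceq0$. The vector

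$$v=\Big(1,\frac{y-b_1}{s_1},\dots,\frac{y-b_j}{s_j},0,\dots,0\Big)^T$$

satisfies $M(z)v=0$. For $V=\alpha vv^T$, the last condition in (3.6) reads

$$\alpha=\tfrac14+2g(y),\qquad y+\tfrac12\alpha g'(y)=0.\tag{4.2}$$

**THEOREM 2.** *There is an absolute constant $c>0$ such that the following holds for $m\ge2$, $n\ge3$ and $r\le1/10$. For every method there is a regular $A\in\mathcal C$, whose largest eigenvalue at $x^*$ is double, with*

$$\|x_k-x^*\|\ge(cr)^{(3/2)^k},\qquad0\le k\le n-2.\tag{4.3}$$

*Consequently $D(m,n)\ge\gamma(n-2)$.*

*Proof.* Define

$$\rho_0=r/2,\qquad s_i=\kappa\rho_{i-1}^{3/2},\qquad\rho_i=4^{-i}s_i/11.$$

Then $s_1<1/100$ and $\rho_i\le s_i\le\rho_{i-1}/4$.

At depth $k$ we shall have numbers $y_0=0,y_1,\dots,y_k$ and $b_1,\dots,b_k$ with

$$|y_i-y_{i-1}|=\rho_i,\qquad|y_i-b_i|\le10\,i\rho_i\qquad(1\le i\le k).\tag{4.4}$$

Write $g_k(y)=\sum_{i\le k}(y-b_i)^2$ and

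$$f_k(y,\beta)=y+\big(\tfrac14+2g_k(y)+2\beta^2\big)\big(\tfrac12g_k'(y)+\beta\big).$$

We shall also have $f_k(y_k,0)=0$, as is the case for $k=0$.

The position at depth $k$ has radius $\rho_k$ and minimizer $z_k=(-g_k(y_k),y_k)$. If $k<n-2$, it uses (4.1) with $j=k+1$ and the provisional value $b_{k+1}=y_k$. This extra row contributes nothing to $g$ or $g'$ at $y_k$. If $k=n-2$, it uses $j=k$.

By (4.4), whenever $|y-y_k|\le\rho_{k+1}$,

$$|y-b_i|\le11\,i\rho_i\le2^{-i}s_i\qquad(i\le k).\tag{4.5}$$

Hence $g_k(y)\le s_1^2$ and $|g_k'(y)|\le2s_1$. At $y=y_k$ we get $\alpha\|v\|^2\le\frac12\cdot\frac43<1$, and (4.2) is the equation $f_k(y_k,0)=0$. So the position has a certificate.

To construct a move, note that for $|y-y_k|\le\rho_{k+1}$ and $|\beta|\le s_1$ these bounds give

$$|\partial f_k/\partial y|\le2(k+1),\qquad\partial f_k/\partial\beta\ge\tfrac14-8s_1^2\ge\tfrac15.$$

For either choice $y_{k+1}=y_k\pm\rho_{k+1}$, the intermediate value theorem therefore gives $\beta$ with

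$$f_k(y_{k+1},\beta)=0,\qquad|\beta|\le10(k+1)\rho_{k+1}\le s_{k+1}.$$

Set $b_{k+1}=y_{k+1}-\beta$. Then (4.4) continues to hold, and $f_{k+1}(y_{k+1},0)=f_k(y_{k+1},\beta)=0$.

We check (3.1). Replacing the provisional value of $b_{k+1}$ changes $M$ by a constant of norm at most $s_{k+1}^2$. The new provisional row, if there is one, changes $M(z_k)$ by at most $2s_{k+1}^2$ and changes $M_x$ by $s_{k+2}$. These changes are admissible because

$$3s_{k+1}^2=3\kappa^2\rho_k^3\le\kappa\rho_k^3,\qquad s_{k+2}\le\kappa\rho_k^{9/4}\le\kappa\rho_k^2.$$

For (3.2), the two minimizers are at least $2\rho_{k+1}$ apart. Each is within $(1+2s_1)\rho_{k+1}+s_{k+1}^2\le s_{k+1}\le\rho_k/4$ of $z_k$.

The root satisfies the bounds of Theorem 1. At a leaf, $M(z)$ has nullity one, so the largest eigenvalue of $F(z)$ is double. Theorem 1 thus gives a regular $A$ satisfying (3.3). Finally,

$$\log(1/\rho_{k+1})=\tfrac32\log(1/\rho_k)+\log(11\cdot4^{k+1}/\kappa).$$

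Dividing by $(3/2)^{k+1}$ and summing gives $\log(2/\rho_k)\le(3/2)^k(\log(1/r)+C)$ with $C$ absolute. This is (4.3). The bound on $D$ follows from (2.7) with $k=n-2$. □

For $m=2$ these problems have $t(t+1)/2=m+1$. They belong to the case in which [11, Theorem 3] obtains quadratic convergence from first derivatives alone.

## 5. The General Case

Now let $n\ge3$, and let $p\ge1$ satisfy

$$(p+1)(p+2)/2\le m.\tag{5.1}$$

We keep a null space of dimension $p$ in the leading block of $M$. A new row can be coupled to it in $p$ independent ways, and each coupling produces a slow step. We then open a small gap, which returns the nullity to $p$ and frees the variables for the next row.

The matrix $M$ will never depend on the last variable, whose coordinate vector we denote by $e_m$. An *idle move* at radius $\rho$ has

$$\rho'=\kappa\rho^2/4,\qquad a^\pm(x)=a(x)\mp2\rho'e_m^T(x-z),\qquad z^\pm=z\pm\rho'e_m.\tag{5.2}$$

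It leaves $M$ and $V$ unchanged and uses at most half of the allowances in (3.1). We may therefore combine it with any change that uses the other half and retains a certificate at $z$.

For $1\le i\le n-2$, let $H$ be the span of the first $i$ coordinate vectors of $\mathbb R^{n-1}$, and let $w$ be the next coordinate vector. A position with certificate $V$ has *type* $(i,q,j)$ if, relative to $H$, $w$ and the remaining coordinates,

$$M(x)=\begin{bmatrix}M_1(x)&B(x-z)&0\\ (B(x-z))^T&0&0\\0&0&0\end{bmatrix},\tag{5.3}$$

where $\operatorname{rank}B\le j$, the space $P=\ker M_1(z)\subset H$ has dimension $q$, and the range of $V$ is exactly $P\oplus\mathbb Rw$. Idle moves preserve the type.

The next proof rotates $P$ by a matrix exponential, a device taken from [6,11].

**THEOREM 3.** *Suppose a position has type $(i,q,j)$ with $j<q\le p$. There is a constant $c_1>0$, depending only on $M$, $M(z)$ and $V$, such that the following can be done whenever the radius is sufficiently small. An idle move, combined with a change of $M$ and $a$, is followed by a move from radius $\rho'$ to radius $c_1(\rho')^{3/2}$. All the resulting positions have type $(i,q,j+1)$.*

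*Proof.* Choose a unit vector $d\perp e_m$ such that $Bd=0$ and the compression of $T=(M_1)_xd$ to $P$ vanishes. This is possible because, by (5.1), the number of linear conditions is at most

$$p-1+p(p+1)/2\le m-2.$$

Since $j<q$, there is a nonzero $e\in P$ with $B^Te=0$. Put $E=ew^T+we^T$, scaling $e$ so that $V+E$ is positive definite on $P\oplus\mathbb Rw$. Then

$$\operatorname{tr}E=0,\qquad E\bullet M_x=0.\tag{5.4}$$

Relative to $P$ and its orthogonal complement in $H$, write

$$M_1(z)=\begin{bmatrix}0&0\\0&\Lambda\end{bmatrix},\quad T=\begin{bmatrix}0&T_{12}\\T_{12}^T&T_{22}\end{bmatrix},\quad Y=\begin{bmatrix}0&T_{12}\Lambda^{-1}\\-\Lambda^{-1}T_{12}^T&0\end{bmatrix},$$

with $\Lambda$ negative definite. If $P=H$, all three matrices are zero. Extend $Y$ by zero outside $H$ when needed, and define

$$N_s=e^{sY}\begin{bmatrix}0&0\\0&\Lambda+sT_{22}\end{bmatrix}e^{-sY},\qquad V_s=e^{sY}(V+E)e^{-sY}.$$

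For small $s$, the matrix $N_s$ is negative semidefinite with null space $e^{sY}P$. The matrix $V_s$ is positive semidefinite, has range $e^{sY}P\oplus\mathbb Rw$, and has the same trace as $V$. Expanding the exponentials and using (5.4) gives

$$N_s=M_1(z)+sT+O(s^2),\qquad V_s\bullet M_x=V\bullet M_x+sb+O(s^2)\tag{5.5}$$

for a fixed vector $b\perp e_m$. Put $u=-(2d+b)/(E\bullet E)$. None of these choices depends on the radius.

Let $\rho'=\kappa\rho^2/4$ and $s=2c_1(\rho')^{3/2}$. During the idle move, replace $M$ and $a$ by

$$M^0(x)=M(x)+s\,u^T(x-z)\,E,\qquad a^0(x)=a(x)-s(V\bullet E)\,u^T(x-z).$$

The values at $z$ do not change, and the derivatives change by $O(s)=O(\rho^3)$. This is admissible for small $\rho$. The matrix $V$ is still a certificate, and $B$ becomes $B+seu^T$, so the type is $(i,q,j+1)$. We continue to write $z$, $a$ and $a^0$ after the shift (5.2), which affects none of these identities.

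In the second move, one child keeps this model and its minimizer. The other has minimizer $z^1=z+sd$, and its matrix function $M^1$ is defined by

$$M^1_x=M^0_x,\qquad M^1(z^1)=\operatorname{Diag}(N_s,0).$$

By (5.5) and $Bd=0$, the difference $M^1-M^0$ is a constant of size $O(s^2)$. Moreover,

$$\begin{aligned}a^0_x(z^1)+V_s\bullet M^1_x&=a_x(z)+2sd+V_s\bullet M_x+s\big((V_s-V)\bullet E\big)u\\&=s\big(2d+b+(E\bullet E)u\big)+O(s^2)=O(s^2).\end{aligned}$$

Cancel this residual by adding to $a^0$ an affine function that vanishes at $z$. Then $V_s$ is a certificate at $z^1$, and the type is again $(i,q,j+1)$.

All changes in the second move are $O(s^2)=O(c_1^2(\rho')^3)$, so (3.1) holds if $c_1$ is small. For small $\rho$, condition (3.2) holds with new radius $s/2$. □

We can now prove the general lower bound.

**THEOREM 4.** *Let $n\ge3$, let $p\ge1$ satisfy (5.1), and put $N=\sum_{i=1}^{n-2}\min\{i,p\}$. For every $\theta>(3/4)^N$, every $r\le1/10$ and every method, there are a regular $A\in\mathcal C$ and an index $K$ with*

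$$\|x_K-x^*\|\ge(\kappa r/8)^{\theta2^K}.$$

*Consequently $D(m,n)\ge\gamma N$.*

*Proof.* Start with $M=0$, $a(x)=\|x-z_0\|^2$ and $V=\operatorname{Diag}(\frac14,\frac14,0,\dots,0)$. This has type $(1,1,0)$.

From type $(i,q,0)$, where $q=\min\{i,p\}$, apply Theorem 3 a total of $q$ times. Precede each application by enough idle moves to make the radius as small as required. This leads to type $(i,q,q)$. Now absorb $w$ into $H$ as follows.

If $q<p$, change nothing. The enlarged leading block has null space $P\oplus\mathbb Rw$, which is the range of $V$.

If $q=p$, subtract a multiple of $ww^T$ from $V$ until it becomes singular on $P\oplus\mathbb Rw$. This is an instance of the rank reduction argument of Pataki [12]. The result has rank $p$, since its compression to $P$ is positive definite. It is still a certificate, since $w^TM(x)w\equiv0$. Let $f$ be a unit vector in $P\oplus\mathbb Rw$ orthogonal to its range. During an idle move, subtract $\frac12\kappa\rho^3ff^T$ from $M$. The null space of the enlarged leading block is again the range of $V$.

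If $i=n-2$, stop. Otherwise let $w'$ be the next coordinate vector, and add a small positive multiple of $w'w'^T$ to $V$. Since $M(x)w'\equiv0$, this gives a certificate of type $(i+1,\min\{i+1,p\},0)$.

The resulting tree is finite. Every path contains $N$ of the second moves of Theorem 3, and all its other moves are idle. Put $L=\log(4/(\kappa\rho))$. An idle move exactly doubles $L$. Each of the other $N$ moves replaces $L$ by $\frac32L$ plus a constant that does not depend on the number of idle moves just before it. Given $\varepsilon>0$, we can therefore wait long enough that it multiplies $L$ by at most $\frac32+\varepsilon$. For small $\varepsilon$, every leaf at depth $K$ then has

$$L_K\le2^{K-N}(\tfrac32+\varepsilon)^NL_0\le\theta2^K\log\frac8{\kappa r}.$$

At a leaf the multiplicity is at most $p+1$, so Theorem 1 supplies a regular $A$. Since $\rho_K/2\ge e^{-L_K}$, the error bound follows, and (2.7) completes the proof. □

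Theorems 2 and 4 give the left side of (1.4). That sum is at least $\frac12(n-2)\min\{p,n-2\}$, and $4p\ge p+3>\sqrt{2m}$ for the $p$ used there. So it is at least a constant multiple of $n\min\{\sqrt m,n\}$.

## 6. Upper Bounds

In this section $r$ is sufficiently small. Its threshold, the constants $C$, and the constants implicit in $O(\cdot)$ depend only on $m$ and $n$.

The following iteration is interpolatory in the sense of [14]. It solves a problem consistent with the data, preferring one whose largest eigenvalue is as nearly multiple as possible.

**ITERATION 1.** *Starting from $\hat x=0$:*

1. *Evaluate $A,A_x,A_{xx}$ at $\hat x$. Let $\mathcal A$ be the set of members of $\mathcal C$ that have these values. Let $\rho$ be the supremum of the distances from $\hat x$ to their minimizers. If $\rho=0$, remain at $\hat x$.*
2. *Choose $\tilde A\in\mathcal A$ for which $\tilde Z$ has as many eigenvalues in $[0,\rho^3]$ as possible.*
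3. *Replace $\hat x$ by the minimizer $\tilde x^*$ for $\tilde A$, and repeat.*

Tildes mark quantities belonging to $\tilde A$. Write $h=\tilde x^*-x^*$, $S=A_x(x^*)$ and $G=A_{xx}(\hat x)$. For any $\tilde A\in\mathcal A$, Taylor's theorem gives $\|A-\tilde A\|\le\rho^3/3$ and $\|A_x-\tilde A_x\|\le\rho^2$ within distance $\rho$ of $\hat x$. So the optimal values differ by at most $\rho^3/3$. Adding (2.3) for the two problems, and then expanding about $x^*$, gives

$$\|h\|\le\rho^{3/2},\qquad\tilde Z=Z-Sh+O(\rho^3),\qquad\tilde Su=Su+G[h,u]+O(\rho^2\|u\|).\tag{6.1}$$

In particular $\rho\le\|\hat x-x^*\|+\rho^{3/2}$. Also $\rho\le2r$. If $\rho_k$ is the value of $\rho$ at $x_k$, it follows that

$$\|x_k-x^*\|\le\rho_k\le2\|x_k-x^*\|,\qquad\rho_0\le r,\qquad\rho_{k+1}\le2\rho_k^{3/2}\le\rho_k^{1.4}.\tag{6.2}$$

We may disregard any step that reaches $\rho_{k+1}=0$.

Put $L_k=\log(1/\rho_k)$. Say that step $k$ has *cost* at most $\log_2(1/\theta_k)$, where $\frac34\le\theta_k\le1$, if

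$$L_{k+1}\ge2\theta_kL_k-C.$$

By (6.2), every step has cost at most $\gamma$, and $\sum_k1/L_k\le3.5/L_0$. Hence

$$L_k\ge(1-o(1))\,2^k\theta_0\cdots\theta_{k-1}\log(1/r)\qquad(r\to0),$$

uniformly in $k$ and $A$. *A uniform bound on the total cost is therefore a bound on $D(m,n)$.* This conclusion, like (6.1) and (6.2), holds for any selection rule in Step 2.

Let $0=\delta_1\le\cdots\le\delta_n$ be the eigenvalues of $Z$, and put $\delta_{n+1}=\infty$. Work in a fixed orthonormal basis of corresponding eigenvectors. Let $J_tu$ be the leading $t\times t$ block of $Su$. The singular values of $J_t$ are taken with respect to the Frobenius norm.

**THEOREM 5.** *Suppose that $\delta_t\le\rho^3$ and $\delta=\min\{1,\delta_{t+1}\}\ge\rho^{1/10}$. Let $\mu$ be the largest value of $\min\{\sigma,\rho^3/\sigma\}$ over the nonzero singular values $\sigma$ of $J_t$, or zero if there are none. Then Iteration 1 gives*

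$$\|h\|\le C\delta^{-2}(\rho^2+\mu).\tag{6.3}$$

*Proof.* Partition matrices after row and column $t$. If $t=n$, omit all terms involving the second block.

By (6.1), $\tilde Z_{22}-\rho^3I\succeq\frac12\delta I$ and $\tilde Z_{21}=O(\rho^{3/2})$. Since $A\in\mathcal A$, Step 2 ensures that $\tilde Z-\rho^3I$ has at most $n-t$ positive eigenvalues. Its Schur complement is therefore negative semidefinite, so

$$0\preceq\tilde Z_{11}\preceq\rho^3I+\tilde Z_{12}(\tilde Z_{22}-\rho^3I)^{-1}\tilde Z_{21}.$$

It follows from (6.1) that $J_th=O(\rho^3/\delta)$.

Write $h=h_0+h_1$, where $h_1$ is the component along the right singular vectors of $J_t$ whose singular values exceed $\rho^{3/2}$. Then

$$\|h_1\|=O(\mu/\delta),\qquad\|J_th_0\|\le\mu\|h_0\|.\tag{6.4}$$

By (2.5), there is a unit vector $v=(v_1,v_2)$ with $\tilde Zv=0$ and $v^T(\tilde Sh_0)v\le0$. The second block of $\tilde Zv=0$ gives

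$$v_2=Z_{22}^{-1}(Sh)_{21}v_1+O(\rho^3/\delta^2),\qquad\|v_2\|=O(\rho^{3/2}/\delta).$$

Consequently

$$v^T(Sh_0)v=v_1^T(J_th_0)v_1+2v_1^T(Sh_0)_{12}Z_{22}^{-1}(Sh)_{21}v_1+O(\rho^3\delta^{-2}\|h_0\|).$$

The middle term is the curvature term of [11]. Replacing $h$ by $h_0$ in it makes it nonnegative and changes it by $O(\|h_0\|\|h_1\|/\delta)$. Also $v^TG[h,h_0]v\ge\|h_0\|^2-3\|h_0\|\|h_1\|$. Using (6.1) and (6.4), we obtain

$$0\ge v^T(\tilde Sh_0)v\ge\|h_0\|\big(\|h_0\|-C\delta^{-2}(\rho^2+\mu)\big).$$

Together with (6.4), this proves (6.3). □

**THEOREM 6.** *For all $m,n\ge1$, we have $D(m,n)\le\gamma\sum_{t=1}^n\min\{t,m\}+7n$.*

*Proof.* Call step $k$ *blocked* if some $\delta_i$ lies in $(\rho_k^3,\rho_k^{1/10})$. For a given $i$, this confines $L_k$ to an interval whose endpoints have ratio $30<1.4^{11}$. So there are at most $11n$ blocked steps.

Every other step satisfies the hypothesis of Theorem 5 for exactly one $t$. We say that it belongs to *phase* $t$. Each phase consists of consecutive steps. Within it,

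$$\rho_{k+1}\le\Gamma(\rho_k^2+\mu),$$

where $\Gamma=2C\delta^{-2}\ge1$ is fixed. Call the step *slow* if $\mu>2\Gamma\rho_k^2$, and *fast* otherwise.

A fast step has $\rho_{k+1}\le3\Gamma^2\rho_k^2$, so we may take $\theta_k=1-2\log(1/\delta)/L_k$. Within a phase, the numbers $1-\theta_k$ are at most $1/5$ and decrease by a factor of at least $1.4$ at each step. Since $\log_2(1/\theta)\le2(1-\theta)$ on $[3/4,1]$, the fast steps of a phase have total cost at most $1.4$.

In a slow step, let $\sigma$ attain the maximum that defines $\mu$. From $\sigma\ge\mu$ and $\rho_k^3/\sigma\ge\mu$ we get

$$\rho_{k+1}\le2\Gamma\sigma<\rho_k.\tag{6.5}$$

Different slow steps in a phase therefore use different singular values of $J_t$.

Moreover, $\Gamma\le2C\rho_{k+1}^{-1/5}$, so (6.2) and (6.5) give $\rho_{k+2}<\sigma<\rho_k$ when $r$ is small. Unless $k$ is one of the last two steps of its phase, this implies

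$$\delta_t^{1/3}<\sigma<\delta_{t+1}^{1/3}.$$

Let $R_t(s)$ count the singular values of $J_t$ that exceed $s$, and put $R_0=0$. The total number of slow steps is at most $2n$ plus

$$\sum_{t=1}^n\Big(R_t(\delta_t^{1/3})-R_t(\delta_{t+1}^{1/3})\Big)=\sum_{t=1}^n\Big(R_t(\delta_t^{1/3})-R_{t-1}(\delta_t^{1/3})\Big).$$

In orthonormal coordinates, $J_t$ has $m$ columns and is obtained from $J_{t-1}$ by appending $t$ rows. By interlacing, the $t$th term on the right is at most $\min\{t,m\}$.

The total cost is thus at most $\gamma\sum_t\min\{t,m\}+(13\gamma+1.4)n$, and $13\gamma+1.4<7$. □

This completes the proof of (1.4). With one variable, most eigenvalue gaps can be passed at no cost. To see this we change the selection rule, in the spirit of the halving method of online learning [7].

When $m=1$, the derivatives $S$ and $G$ are symmetric matrices. For $0<s\le1$, let $\nu(s)$ be the smaller of the numbers of nonpositive eigenvalues of the two matrices

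$$Z/s-S-sI,\qquad Z/s+S-sI.\tag{6.6}$$

Both matrices decrease as $s$ increases, so $\nu$ is nondecreasing. By (2.5), $1\le\nu\le n$.

**ITERATION 2.** *For $m=1$, proceed as in Iteration 1, but in Step 2 choose $\tilde A\in\mathcal A$ to maximize $\tilde\nu(\rho^6)$.*

**THEOREM 7.** *If $\rho\le s\le1$ and $\nu(s)<2\nu(\rho^6)$, then Iteration 2 gives*

$$|h|\le C\rho^2s^{-1/3}.\tag{6.7}$$

*Moreover, $D(1,n)\le4\log_2n$.*

*Proof.* Reflecting the variable if necessary, assume $h>0$. Since $\tilde\nu(\rho^6)\ge\nu(\rho^6)$, there are subspaces $P$ and $\tilde P$, each of dimension $\nu(\rho^6)$, on which $Z/\rho^6-S-\rho^6I$ and $\tilde Z/\rho^6+\tilde S-\rho^6I$, respectively, are nonpositive.

The matrices $Z$ and $\tilde Z$ are positive semidefinite, with norm at most $6$. Hence vectors $q\in P$ and $\tilde q\in\tilde P$ of norm at most one satisfy

$$Zq=O(\rho^3),\quad\tilde Z\tilde q=O(\rho^3),\quad q^TSq\ge-\rho^6,\quad\tilde q^T\tilde S\tilde q\le\rho^6.\tag{6.8}$$

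There is also a subspace $W$ of codimension $\nu(s)$ on which one of the matrices (6.6) is positive definite. Because $\dim P+\dim\tilde P>\nu(s)$, we can choose $q$ and $\tilde q$ so that

$$e=q-\tilde q\in W,\qquad\max\{\|q\|,\|\tilde q\|\}=1.$$

By (6.1) and (6.8), $Ze=-hS\tilde q+O(\rho^3)$ and $\tilde Ze=-hSq+O(\rho^3)$. Therefore

$$\begin{aligned}e^T(Z+\tilde Z)e&=-h(q^TSq-\tilde q^TS\tilde q)+O(\rho^3\|e\|)\\&\le-h^2\|\tilde q\|^2+C(h\rho^2+\rho^3\|e\|).\end{aligned}$$

The inequality uses $\tilde S=S+hG+O(\rho^2)$ and $G\succeq I$. If $\|\tilde q\|<1/2$, then $\|e\|>1/2$, and so $h^2\le\rho^3\le2\rho^3\|e\|$. In either case,

$$e^TZe+e^T\tilde Ze+h^2\le C(h\rho^2+\rho^3\|e\|).$$

If $h\le2C\rho^2$, then (6.7) holds. Otherwise the first term on the right can be absorbed, giving $e\ne0$ and

$$e^TZe+e^T\tilde Ze+h^2=O(\rho^3\|e\|).\tag{6.9}$$

Since $hS=Z-\tilde Z+O(\rho^3)$, we also have $h\,|e^TSe|=O(\rho^3\|e\|)$. As $e\in W$ and $h\le s$,

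$$s^2\|e\|^2\le e^TZe+s|e^TSe|=O(\rho^3\|e\|s/h).$$

Thus $\|e\|=O(\rho^3/(sh))$. Substitution in (6.9) gives $h^3=O(\rho^6/s)$, which is (6.7).

It remains to add the costs. The function $\lfloor\log_2\nu(s)\rfloor$ has at most $\log_2n$ jump points. Since $1.4^6>6$, each lies in $[\rho_k^6,\rho_k]$ for at most six values of $k$. Charge each such step $\gamma$.

For any other step, let $s'$ be the least jump point above $\rho_k$, or $1$ if there is none. Then (6.7) applies with $s=\max\{\rho_k,s'/2\}$, so we may take

$$\theta_k=1-\frac{\log(1/s')}{6L_k}.$$

The steps sharing a given $s'$ have total cost at most $2\cdot3.5/6$, and cost zero if $s'=1$. The overall cost is at most $(6\gamma+7/6)\log_2n\le4\log_2n$. □

## 7. Concluding Remarks

The convergence theorems of [3,9,11,13] concern one problem and a neighborhood that depends on it. The problems of Theorems 2 and 4 satisfy the hypotheses of [11], so a quadratic phase does exist for them. What the lower bounds show is that no deterministic method can avoid a loss on the way to it, even from an arbitrarily small initial ball. The closest lower bound known to us is that of Arjevani, Shamir and Shiff [2], which contains a doubly logarithmic term for smooth strongly convex functions. That is the case $n=1$, where the delay is zero.

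The growth with $n$ comes from small eigenvalue gaps. If the nonzero eigenvalues of $Z$ are bounded below by a fixed constant, then for small $r$ the proof of Theorem 6 has one phase and no blocked steps. By (6.5) there are then at most $m$ slow steps, whatever the value of $n$.

Iterations 1 and 2 serve to test the lower bounds and are not proposed for computation. The lower bounds rely on $A$ being nonlinear; an affine $A$ is determined by one evaluation.

The two sides of (1.4) have the same order when $m$ is bounded and when $m$ is at least a constant multiple of $n^2$. We have not determined the order between these ranges, where it lies between $n\sqrt m$ and $n\min\{m,n\}$.
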